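\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator*{\avg}{avg}

\title[Free multiplicative Brownian motion and eigenvectors]{Free multiplicative Brownian motion as a scaling limit of Ginibre eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Choose $n\sim tN/\log N$ unit eigenvectors of a complex $N\times N$ Ginibre matrix at random. In their Gram matrix, keep only the entries whose two eigenvalues are at distance at most $N^{(s-1)/2}$. We prove that the resulting process in $s\in[0,1]$ converges to the normalized free positive multiplicative Brownian motion at time $st$, in the sense that the spectral distribution of every self-adjoint polynomial converges. In particular, the limiting spectral distribution of the logarithm of the Gram matrix is the free additive convolution of a semicircle and a uniform distribution.

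We then show that this last limit holds, up to an explicit change of time, for all complex bi-unitarily invariant ensembles whose QR factor satisfies a spacing condition. Examples are long products of Ginibre matrices, and invertible ensembles of bounded norm whose singular values have a non-degenerate limit law on $(0,\infty)$. We also obtain the power law for the bulk singular values of the factor $L$ in the LU decomposition of a complex Ginibre matrix.
\end{abstract}

\maketitle

\section{Introduction}

Let $(c_t)_{t\ge0}$ be a circular Brownian motion in a $W^*$-probability space $(\mathcal A,\tau)$, with $\tau(c_tc_t^*)=t$. The \emph{free multiplicative Brownian motion} solves $dg_t=g_t\,dc_t$, $g_0=\mathbf 1$, and $h_t:=g_{t/2}g_{t/2}^*$ is the \emph{free positive multiplicative Brownian motion}. We work with the martingale $\bar h_t:=e^{-t/2}h_t$. Biane \cite{Biane} found its moments:
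\begin{equation}\label{eq:moments}
\tau(\bar h_t^{\,m})=\frac1m\sum_{j=0}^{m-1}\binom{m}{j+1}\frac{(mt)^j}{j!}\,.
\end{equation}
Auer and Voit \cite{AV} discovered that $\log\bar h_t$ has the distribution
\begin{equation}\label{eq:mu}
\mu_t:=\mu_{\mathrm{sc},2\sqrt t}\boxplus\operatorname{Unif}_{[-t,0]}\,,
\end{equation}
where $\mu_{\mathrm{sc},R}$ is the semicircle law of radius $R$. Auer \cite{Auer} gave a second proof by expressing the moments of $\mu_t$ through Stirling numbers.

The usual matrix models for these processes, such as Brownian motion on $\operatorname{Gl}(N,\mathbb C)$ \cite{Kemp}, have time and multiplication built in. We show here that both processes are already present in a single Ginibre matrix. They describe its eigenvectors, and time is the logarithm of the distance between eigenvalues.

Let $X$ be a random complex $N\times N$ matrix with almost surely simple spectrum. Fix $t>0$ and integers
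$$
n\sim tN/\log N\,.
$$
Choose $n$ of the eigenvalues uniformly at random, take corresponding unit right eigenvectors $v_1,\dots,v_n$, and let $G:=(v_i^*v_j)_{i,j\le n}$ be their \emph{Gram matrix}. None of our results depends on the phases of the $v_i$.

The study of the non-orthogonality of such eigenvectors began with Chalker and Mehlig \cite{CM}. For Ginibre matrices, the law of an eigenvalue condition number was found in \cite{BD,Fy}, and it is universal among matrices with independent entries \cite{Os}. Benaych-Georges and Zeitouni \cite{BZ} proved that finitely many inner products $v_i^*v_j$ with well separated eigenvalues are asymptotically independent and Gaussian after rescaling. Higher correlations are treated in \cite{CR}, and one- and two-point functions of bi-unitarily invariant ensembles in \cite{BNST,NT,Bou}. These works concern a bounded number of eigenvectors at a time. The spectrum of $G$ depends on the weak correlations among all its entries: independent entries would produce a semicircle law, which is not the limit found below.

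For the first result let $X$ be a \emph{Ginibre matrix}, whose entries are independent centered complex Gaussians of variance $1/N$. Number the chosen eigenvalues $z_1,\dots,z_n$ by increasing real part. Write $v_1,\dots,v_n$ in their Gram--Schmidt basis, and rescale them so that they form the columns of an upper triangular matrix $W$ with unit diagonal. For an $n\times n$ matrix $M$ put
$$
M^{[s]}_{ij}:=M_{ij}\,\mathbf 1\{|z_i-z_j|\le N^{(s-1)/2}\}\quad(0\le s<1)\,,\qquad M^{[1]}:=M\,.
$$

\begin{theorem}\label{thm:process}
For the complex Ginibre ensemble,
$$
\big((W^{[s]})^*,\,G^{[s]}\big)_{s\in[0,1]}\longrightarrow\big(g_{st/2},\,\bar h_{st}\big)_{s\in[0,1]}\qquad(N\to\infty)
$$
in the following sense. For each self-adjoint non-commutative polynomial in finitely many of these matrices and their adjoints, the empirical spectral distribution converges weakly in probability to the distribution of the same polynomial in the limit operators. In particular, the spectral distribution of $\log G$ converges to $\mu_t$.
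\end{theorem}

The last assertion is not restricted to Gaussian matrices. Let $X$ be almost surely invertible and \emph{bi-unitarily invariant}, so that $UXV$ has the law of $X$ for all unitary $U,V$. Then its spectrum is almost surely simple. Let $X=QR$ be the QR decomposition and $x_k:=\log|R_{kk}|^2$. For $\gamma\in[0,1)$ we consider the following condition: for every $\eps>0$ and all sequences of indices $j,k\in[\eps N,(1-\eps)N]$, we have in probability
\begin{equation}\label{eq:C}\tag{$C_\gamma$}
\begin{aligned}
N^{\gamma-\eps}|x_j-x_k|&\to0&&\text{if }|j-k|\le N^{\gamma-\eps},\\
N^{\gamma+\eps}|x_j-x_k|&\to\infty&&\text{if }|j-k|\ge N^{\gamma+\eps}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:univ}
Let $X$ be complex, almost surely invertible and bi-unitarily invariant, and assume \eqref{eq:C}. Then the spectral distribution of $\log G$ converges weakly in probability to $\mu_{2(1-\gamma)t}$.
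\end{theorem}

Thus the ensemble only sets the speed of the clock. The condition involves no eigenvalues or eigenvectors, and it is easy to check.

\begin{corollary}\label{cor:examples}
The spectral distribution of $\log G$ converges weakly in probability
\begin{enumerate}
\item[(a)] to $\mu_t$, if $X$ is almost surely invertible and bi-unitarily invariant, $\mathbb P(\|X\|\le K)\to1$ for some $K$, and the spectral distribution of $X^*X$ converges in probability to a deterministic law on $(0,\infty)$ which is not a point mass;
\item[(b)] to $\mu_{(1+\min(b,1))t}$, if $X$ is a product of $M$ independent Ginibre matrices and $\log M/\log N\to b\in[0,\infty]$;
\item[(c)] to $\mu_{(1+\min(b,1))t}$, if $X$ is the Brownian motion on $\operatorname{Gl}(N,\mathbb C)$ at time $M/N$, started from a Haar unitary matrix, and $\log M/\log N\to b\in(-1,\infty]$.
\end{enumerate}
\end{corollary}

In (c) we mean the solution of $dX=dB\,X$, where $B$ has independent standard complex Brownian entries. The case $\gamma=0$ also applies to Gaussian elimination without pivoting; see \cite{Ur} for the growth factor of this algorithm on Gaussian matrices.

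\begin{corollary}\label{cor:LU}
Let $L$ be the unit lower triangular factor in the LU decomposition of a complex Ginibre matrix. If $G$ is the Gram matrix of $n$ randomly chosen normalized columns of $L$, then the spectral distribution of $\log G$ converges weakly in probability to $\mu_{2t}$. For $s\in(0,1)$, the $\lfloor sN\rfloor$-th largest singular value of $L$ is $N^{1/2-s+o(1)}$ in probability.
\end{corollary}

We outline the proofs. To first order, $W_{ij}$ is Gaussian with variance $1/(N|z_i-z_j|^2)$. In the plane, all dyadic distances contribute equally to the sum of these variances, which explains the factor $\log N$. We show that $W$ is close to an ordered product with one factor for each range of distances, and that this product is an Euler scheme for $g$.

Theorem \ref{thm:univ} needs another method. An entropy inequality of Cryan, Guo and Mousa \cite{CGM} reduces it to a law of large numbers for the distance from one eigenvector to the span of others. A symmetry of the Schur form reduces this in turn to a computation with $3\times3$ matrices, Lemma \ref{lem:three}. We prove convergence of the whole process only for the Ginibre ensemble, and we do not treat real matrices.

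\section{Proof of the results}

We write $\tr$ for the normalized trace and $\|M\|_p:=(\tr|M|^p)^{1/p}$. For random quantities, limits and the symbols $o$, $O$, $\sim$ are meant in probability.

Suppose that $X$ has a density $f$ which is invariant under unitary conjugation. Put all its eigenvalues $z_1,\dots,z_N$ in uniformly random order and give the eigenvectors independent uniform phases. In their Gram--Schmidt basis, $X$ becomes an upper triangular matrix $T$, the \emph{Schur form}. By \cite[Theorem 3.3]{BZ}, the density of $T$ is proportional to
\begin{equation}\label{eq:schur}
|\Delta(z)|^2f(T)\,,\qquad \Delta(z):=\prod_{i<j}(z_j-z_i)\,,\quad z_i=T_{ii}\,.
\end{equation}
In the Ginibre case, the entries above the diagonal are therefore independent Gaussians of variance $1/N$, conditionally on the eigenvalues and their order.

We begin with Theorem \ref{thm:process}, so $z_1,\dots,z_n$ are now numbered by real part. For $i\ne j$ define a weight $a_{ij}$ and a \emph{scale} $\sigma_{ij}$ by
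$$
a_{ij}:=\frac1{N|z_i-z_j|^2}=N^{-\sigma_{ij}}.
$$
For $s<1$, the matrix $M^{[s]}$ keeps the diagonal and the entries of scale at most $s$. A \emph{box} is a set $B=[s,s']\times J$ with $0<s<s'\le1$ and an arc $J$, and $|B|:=(s'-s)|J|/2\pi$. Let $\alpha_j(B)$ be the sum of $a_{ij}$ over all $i\neq j$ with $(\sigma_{ij},\arg(z_i-z_j))\in B$. A statement holds for \emph{typical} $j$ if it holds for all but $o(n)$ indices, with probability tending to one.

\begin{lemma}\label{lem:geometry}
For every box, $\max_j\alpha_j(B)\le t|B|+o(1)$. For typical $j$,
$$
\alpha_j(B)=t|B|+o(1)\,,\qquad\sum_{i<j}a_{ij}=\frac t2+o(1)\,,\qquad\max_{i\ne j}a_{ij}=o(1)\,.
$$
\end{lemma}

\begin{proof}
The eigenvalues of $X$ are determinantal with kernel
$$
K(z,w)=\frac N\pi e^{-N(|z|^2+|w|^2)/2}\sum_{k<N}\frac{(Nz\bar w)^k}{k!}\,.
$$
We have $K(z,z)\le N/\pi$, and $|K(z,w)|=\frac N\pi(e^{-N|z-w|^2/2}+o(1))$ uniformly on compact subsets of the open unit disc. The random choice multiplies the $k$-point function by $\binom nk/\binom Nk\le(n/N)^k$. Hence Hadamard's inequality gives, for $\phi\ge0$,
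\begin{equation}\label{eq:hadamard}
\E\sum_j\sum_{i\ne j}\phi(z_i-z_j)\le\frac{n^2}\pi\int\phi\,,\qquad
\E\sum_j\prod_{i\ne j}\big(1+\phi(z_i-z_j)\big)\le n\exp\Big(\frac n\pi\int\phi\Big).
\end{equation}
In the coordinates $N|w|^2=N^\sigma$, $\theta=\arg w$, the measure $\frac n\pi\frac{d^2w}{N|w|^2}$ equals $(t+o(1))\,d\sigma\,\frac{d\theta}{2\pi}$.

On a box we have $a_{ij}\le N^{-s}$. With $\lambda=\log^2N$, the second bound therefore yields
$$
\E\sum_je^{\lambda\alpha_j(B)}\le ne^{\lambda(t|B|+o(1))}.
$$
This proves the bound on the maximum, and also $\E\sum_j(\alpha_j(B)-t|B|)_+=o(n)$. The asymptotics of $K$ give $\E\sum_j\alpha_j(B)\sim nt|B|$. So $\alpha_j(B)=t|B|+o(1)$ for typical $j$.

By the first bound, the expected number of pairs of negative scale is at most $n^2/N=o(n)$, and the scales in $[0,s]$ contribute at most $(ts+o(1))n$ to $\E\sum_{i,j}a_{ij}$. The scales above $1$ contribute at most $n/N$ to each sum $\sum_ia_{ij}$. Since $i<j$ means $\arg(z_i-z_j)\in(\pi/2,3\pi/2)$, the last two claims follow as $s\to0$.
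\end{proof}

Call a sequence of random matrices \emph{negligible} if, for every $\eps>0$, the fraction of singular values above $\eps$ tends to zero. Sums and products of negligible sequences are negligible, and so are their products with sequences bounded in $\|\cdot\|_2$. Hence it suffices to prove Theorem \ref{thm:process} up to negligible errors, with convergence of $*$-moments for the approximating matrices.

\begin{proof}[Proof of Theorem \ref{thm:process}]
Let $\E'$ denote expectation given the eigenvalues and their choice. By \eqref{eq:schur}, the restriction of $X$ to $\lin(v_1,\dots,v_n)$ has the matrix $Z+Y$. Here $Z=\diag(z_1,\dots,z_n)$, and $Y$ is strictly upper triangular with independent Gaussian entries of variance $1/N$. The eigenvector equation $(Z+Y)W=WZ$ reads
\begin{equation}\label{eq:recursion}
W_{ij}=\frac1{z_j-z_i}\sum_{k>i}Y_{ik}W_{kj}\qquad(i<j)\,.
\end{equation}
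Fix a partition $0=s_0<\dots<s_L=1$ of mesh $\eta$ which contains the finitely many times under consideration. Put $\theta_l:=t(s_l-s_{l-1})/2$. For $2\le l\le L$ define strictly upper triangular matrices $\Xi_l$ and their products by
$$
(\Xi_l)_{ij}:=\frac{Y_{ij}}{z_j-z_i}\,\mathbf 1\{s_{l-1}<\sigma_{ij}\le s_l\}\,,\qquad\Pi_l:=(1+\Xi_l)\cdots(1+\Xi_2)\,,
$$
and let $\Pi_0=\Pi_1=1$.

\emph{Step 1: The $\Xi_l$ converge in $*$-moments to free circular elements of variances $\theta_l$.}
We use the standard argument for Gaussian band matrices, cf.\ \cite{Sh}. Under $\E'$ all entries are independent, with variances at most $N^{-s_1}$. By Lemma \ref{lem:geometry}, the row and column sums of the variances of $\Xi_l$ are uniformly bounded, and they equal $\theta_l+o(1)$ for typical indices.

Expand the normalized trace of a word by Wick's formula. Each pairing which matches every $\Xi_l$ with a $\Xi_l^*$ defines a connected graph with one edge per pair. It contributes $1/n$ times the sum, over all labelings of the vertices, of the product of the variances along the edges. The graph is a tree exactly when the pairing is non-crossing. In that case we sum over one leaf after another and obtain the product of the corresponding $\theta_l$, up to $o(1)$. Otherwise we bound the edges outside a spanning tree by $N^{-s_1}$ and obtain $o(1)$. The variance of the trace involves only connected graphs and a factor $n^{-2}$, so it is $O(1/n)$.

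\emph{Step 2: $W^{[s_l]}$ is close to $\Pi_l$.}
Iterating \eqref{eq:recursion} gives a sum over paths, including the trivial one with $m=0$:
$$
We_j=\sum_{i_1<\dots<i_m<i_{m+1}=j}\ \prod_{r=1}^m\frac{Y_{i_ri_{r+1}}}{z_j-z_{i_r}}\;e_{i_1}\,.
$$
The vector $\Pi_le_j$ has a similar expansion with denominators $z_{i_{r+1}}-z_{i_r}$. It runs over the paths whose successive steps have scales in intervals $(s_{k-1},s_k]$ with strictly decreasing $k\in\{2,\dots,l\}$. Different paths give orthogonal terms in $L^2(\E')$. Call the squared norm of a term its \emph{mass}. For typical $j$, Lemma \ref{lem:geometry} bounds the total masses:
\begin{equation}\label{eq:mass}
\E'\|We_j\|^2=\prod_{i<j}(1+a_{ij})\le e^{t/2}+o(1)\,,\qquad\E'\|\Pi_le_j\|^2\le\prod_{k=2}^l(1+\theta_k)+o(1)\,.
\end{equation}

Fix a small $\eps>0$. Call a path \emph{regular} if the points $(\sigma_{i_rj},\arg(z_{i_r}-z_j))$, $r\le m$, lie in distinct boxes
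$$
B_k:=[s_{k-1}+\eps,\,s_k-\eps]\times[\tfrac\pi2+\eps,\,\tfrac{3\pi}2-\eps]\,,\qquad2\le k\le L\,.
$$
Distances to $z_j$ which belong to different boxes differ by a factor of at least $N^\eps$, and each is comparable to the difference of the real parts. For large $N$ the distances therefore decrease along a regular path, and
$$
z_{i_{r+1}}-z_{i_r}=(z_j-z_{i_r})(1+O(N^{-\eps}))\,.
$$
So a regular path occurs in $W^{[s_l]}e_j$ exactly when it uses only boxes with $k\le l$. The same is true for $\Pi_le_j$, and the ratio of the two coefficients is $1+o(1)$. The total mass of these paths in $We_j$ is
$$
\prod_{k=2}^l(1+\alpha_j(B_k))=\prod_{k=2}^l(1+\theta_k)+O(L\eps)+o(1)
$$
for typical $j$. We compare this with \eqref{eq:mass}, taking $l=L$ in the case of $W$. The irregular paths then have mass $O(L\eps)+o(1)$ in $\Pi_le_j$, and mass $O(\eta+L\eps)+o(1)$ in $We_j$. Letting $\eps\to0$, we get for typical $j$
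$$
\E'\|(W^{[s_l]}-\Pi_l)e_j\|^2\le C\eta+o(1)\,,
$$
where $C$ depends only on $t$.

By Step 1, the $\Pi_l^*$ converge jointly to the Euler approximations of $g_{s_lt/2}$ with the first factor omitted. These converge in operator norm as $\eta\to0$, by Gronwall's lemma and the free Burkholder inequality $\|\int u_r\,dc_r\|^2\le C\int\|u_r\|^2dr$ for adapted $u$ \cite[Theorem 3.2.1]{BS}. Now refine the partition sufficiently slowly with $N$, keeping $L\le\log N$, and write $\Pi(s_l):=\Pi_l$. For the times under consideration, $W^{[s]}-\Pi(s)$ is then negligible, and $\Pi(s)^*\to g_{st/2}$ jointly in $*$-moments.

\emph{Step 3: The Gram matrices.}
Put $H(s):=e^{-st/2}\Pi(s)^*\Pi(s)$. It remains to show that $\|G^{[s]}-H(s)\|_2\to0$.

We have $G=DW^*WD$ with $D=\diag(1/\|We_j\|)$. As in \cite{BD}, reveal the rows of $Y$ in \eqref{eq:recursion} from the bottom up. This shows that $\|We_j\|^2$ has the law of $\prod_{i<j}(1+a_{ij}E_i)$ with independent standard exponential variables $E_i$. By Lemma \ref{lem:geometry}, $D-e^{-t/4}$ is negligible, and hence so is $G-H(1)$.

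Using the Schur form in which $z_i,z_j$ come first, we get $\E'|G_{ij}|^2\le\min(1,a_{ij})$. So \eqref{eq:hadamard} gives, for $s<s'$,
\begin{equation}\label{eq:L2}
\E\|G^{[s]}\|_2^2\le1+st+o(1)\,,\qquad\E\|G^{[s']}-G^{[s]}\|_2^2\le t(s'-s)+o(1)\,.
\end{equation}
In particular, $G-H(1)$ is bounded in $\|\cdot\|_2$. Being negligible, it tends to zero in $\|\cdot\|_{4/3}$, while $H(s)$ is bounded in $\|\cdot\|_4$. For $s<1$, the entry $H(s)_{ij}$ vanishes unless $|z_i-z_j|\le2LN^{(s-1)/2}$, which implies $\sigma_{ij}\le s+o(1)$. Hence, by \eqref{eq:L2}, the martingale property and \eqref{eq:moments},
$$
\tr(G^{[s]}H(s))=\tr(GH(s))+o(1)=\tr(H(1)H(s))+o(1)\to\tau(\bar h_t\bar h_{st})=1+st\,.
$$
Since also $\tr H(s)^2\to1+st$, we find
$$
0\le\|G^{[s]}-H(s)\|_2^2=\|G^{[s]}\|_2^2-(1+st)+o(1)\,.
$$
The negative part of $\|G^{[s]}\|_2^2-(1+st)$ is bounded and thus tends to zero in mean. By \eqref{eq:L2}, so does the positive part.
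\end{proof}

We turn to Theorem \ref{thm:univ}. Add to $X$ a multiple of an independent Ginibre matrix, so small that the $x_k$ and the logarithms of the eigenvalues of all Gram matrices of eigenvectors change by $o(N^{-2})$. This affects neither the hypotheses nor the conclusion. So we may assume that $X$ has a continuous density $f$ which depends only on the singular values.

From now on $v_1,\dots,v_N$ are all the unit eigenvectors, in uniformly random order. Put
$$
\beta:=2(1-\gamma)\frac{\log N}N\,,\qquad\delta_m:=\operatorname{dist}^2\big(v_{m+1},\lin(v_1,\dots,v_m)\big)\,.
$$
The theorem follows from the next two lemmas. The first is proved after the corollaries.

\begin{lemma}\label{lem:lln}
Assume \eqref{eq:C}. For every $\eps>0$ we have $\E|\log\delta_m+m\beta|=o(1+m\beta)$, uniformly in $m\le(1-\eps)N$.
\end{lemma}

For a matrix $G$, let $G_J$ be the principal submatrix indexed by $J$, and let $e_k(G):=\sum_{|J|=k}\det G_J$. The symbol $\avg$ denotes an arithmetic mean.

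\begin{lemma}\label{lem:entropy}
Let $G$ be a positive definite $n\times n$ matrix, $1\le k\le n$, and $\delta(j|S):=\det G_{S\cup\{j\}}/\det G_S$. Then
$$
0\le\log\frac{e_k(G)}{\binom nk}-\avg_{|J|=k}\log\det G_J\le k\avg_{|S|=k-1}\Big(\log\avg_{j\notin S}\delta(j|S)-\avg_{j\notin S}\log\delta(j|S)\Big).
$$
\end{lemma}

\begin{proof}
Let $P(J):=\det G_J/e_k(G)$. The middle expression is the relative entropy $D_k$ of the uniform law on $k$-sets with respect to $P$. Let $D_{k-1}$ be the relative entropy after a uniformly chosen element has been deleted under both laws. By the chain rule, the right-hand side equals $k(D_k-D_{k-1})$. So we need $D_{k-1}\le(1-1/k)D_k$.

By \cite[Lemma 11]{CGM}, this contraction holds for any law on $k$-sets, provided that the generating polynomial of the reference law $P$ is strongly log-concave. Write $G=(u_i^*u_j)$ with $u_j\in\mathbb C^n$. Up to a constant, this polynomial is the coefficient of $y_0^{n-k}$ in $\det(y_0+\sum_jy_ju_ju_j^*)$. It is therefore real stable \cite{BBL}. Homogeneous real stable polynomials with non-negative coefficients are strongly log-concave \cite{BH}.
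\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Let $t':=2(1-\gamma)t=\lim n\beta$. By exchangeability, each $\det G_J$ with $|J|=k$ has the law of $\delta_0\cdots\delta_{k-1}$. Lemma \ref{lem:lln} gives
$$
\avg_{|J|=k}\log\det G_J=-\beta k^2/2+o(n)\,.
$$
By Jensen's inequality, the upper bound in Lemma \ref{lem:entropy} has expectation at most $k(\log\E\delta_{k-1}-\E\log\delta_{k-1})$. This is $o(n)$ by Lemma \ref{lem:lln}, because $\delta_{k-1}\le1$ and $k\beta$ is bounded. Hence, if $k/n\to s\in[0,1]$,
$$
\frac1n\log e_k(G)\to\varphi(s):=-s\log s-(1-s)\log(1-s)-t's^2/2\,.
$$
We now pass from the coefficients of a polynomial to its zeros, as in \cite{JKM}. By Newton's inequalities, $\log e_k(G)$ is concave in $k$, so the convergence is uniform in $k$. For $y>0$ we obtain
$$
\frac1n\log\det(1+yG)\to\max_s\,\big(\varphi(s)+s\log y\big)\,.
$$
Both sides are convex and differentiable in $\log y$, so the derivatives converge:
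$$
\tr\big(yG(1+yG)^{-1}\big)\to s(y)\,,\qquad\text{where}\quad y=\frac{s(y)}{1-s(y)}\,e^{t's(y)}.
$$
The function $\psi=-s$ solves $\psi=-y(1+\psi)e^{t'\psi}$. Lagrange inversion and \eqref{eq:moments} give $\psi=\sum_{m\ge1}(-y)^m\tau(\bar h_{t'}^{\,m})$ for small $y$. By analyticity, $s(y)=\tau(y\bar h_{t'}(1+y\bar h_{t'})^{-1})$ for all $y>0$. This transform determines a law on $[0,\infty)$, and $\tr G=1$ gives tightness. So the spectral distribution of $G$ converges to that of $\bar h_{t'}$, and \eqref{eq:mu} completes the proof.
\end{proof}

\begin{remark}\label{rem:full}
Under the same hypotheses, let $\mathbf G$ be the Gram matrix of all $N$ eigenvectors, $s\in(0,1)$ and $m=\lfloor sN\rfloor$. Then the $m$-th largest eigenvalue of $\mathbf G$ is $N^{-2(1-\gamma)s+o(1)}$.

Indeed, let $A$ be the leading $m\times m$ block of $\mathbf G$ and $C$ its Schur complement. The diagonal entries of $C$ are distributed as $\delta_m$, and those of $A^{-1}$ as $1/\delta_{m-1}$. We apply Lemma \ref{lem:lln}, delete $o(N)$ rows and columns, and take traces. This shows that, with $o(N)$ exceptions, the eigenvalues of $C$ are at most $N^{-2(1-\gamma)s+\eps}$ and those of $A$ are at least $N^{-2(1-\gamma)s-\eps}$. Now $\mathbf G-(0\oplus C)$ has rank $m$, and the eigenvalues of $A$ interlace those of $\mathbf G$. Applying these facts with slightly smaller and slightly larger $s$ gives the claim.
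\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
(a) We check \eqref{eq:C} with $\gamma=1/2$. By conditioning we may take the singular values to be deterministic. Let $C_k$ be the Schur complement of the leading $(k-1)\times(k-1)$ block of $X^*X$, and let $m_k:=\tr C_k$. Then $0<C_k\le K^2$ and $e^{x_k}=(C_k)_{11}$. The law of $C_k$ is invariant under unitary conjugation, so $(C_k^i)_{11}=\tr C_k^i+O(N^{-1/2})$ for $i=1,2$ and $k\le(1-\eps)N$. One more elimination step gives
\begin{equation}\label{eq:step}
(N-k)(m_k-m_{k+1})=\frac{(C_k^2)_{11}}{(C_k)_{11}}-m_k\,.
\end{equation}

The matrix $C_k^{-1}$ is a corner of $(X^*X)^{-1}$. Let $\nu$ be the limiting spectral law of $(X^*X)^{-1}$, and let $k/N\to s\in(0,1)$. By asymptotic freeness and truncation, the spectral law of $0\oplus C_k^{-1}$ tends to $\nu\boxtimes\pi_s$, where $\pi_s$ is the law of a projection of trace $1-s$. By \cite{BV}, this limit is continuous in $s$. By multiplicativity of the $S$-transform, it is not a dilation of $\pi_s$, since $\nu$ is not a point mass. So the limiting mean and variance of the spectrum of $C_k$ are bounded away from zero for $s\in[\eps,1-\eps]$.

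It follows that the right-hand side of \eqref{eq:step} exceeds some $c>0$ with probability $1-o(1)$, uniformly in $k$. Its modulus is always at most $K^2$. Markov's inequality for the number of exceptional steps shows that $m_j-m_k$ is of exact order $(k-j)/N$, with probability tending to one. Since $e^{x_k}=m_k+O(N^{-1/2})$ is of order one, \eqref{eq:C} follows.

(b), (c) In (b), $x_k$ is, up to a constant independent of $k$, a sum of $M$ independent logarithms of $\operatorname{Gamma}(N-k+1)$ variables. In (c), It\^o's formula shows that $x_k$ is Gaussian with mean $(N+1-2k)M/N$ and variance $2M/N$. In both cases, for $j<k$ in $[\eps N,(1-\eps)N]$, the difference $x_j-x_k$ has mean of exact order $(k-j)M/N$ and variance $O(M/N)$. Chebyshev's inequality gives \eqref{eq:C} with $\gamma=\max(0,(1-b)/2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:LU}]
Let $Q$ be the Haar unitary QR factor of the Ginibre matrix. The $k$-th column of $L$ spans
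$$
\lin(Qe_1,\dots,Qe_k)\cap\lin(e_k,\dots,e_N)\,.
$$
Put $\Sigma:=\diag(q,q^2,\dots,q^N)$ and let $q\to0$ with $N$ fixed. After rescaling, $\bigwedge^k(Q\Sigma)$ tends to a rank one operator whose range is spanned by $Qe_1\wedge\dots\wedge Qe_k$ and whose trace is almost surely non-zero. So the invariant subspace for the $k$ eigenvalues of $Q\Sigma$ of largest modulus tends to $\lin(Qe_1,\dots,Qe_k)$. The same argument for the inverse shows that the subspace for the $N-k+1$ smallest ones tends to $\lin(e_k,\dots,e_N)$. Hence the eigenvectors of $Q\Sigma$ tend to the normalized columns of $L$, up to phases.

With an independent Haar unitary $V$, the matrix $X=VQ\Sigma V^*$ is bi-unitarily invariant, and $x_k=2k\log q+O(1)$ as $q\to0$. If $q=q_N$ is small enough, then $X$ satisfies \eqref{eq:C} with $\gamma=0$, and Theorem \ref{thm:univ} and Remark \ref{rem:full} carry over to the normalized columns of $L$.

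Finally, the direction of $Le_k$ is uniform in $\lin(e_k,\dots,e_N)$ and $L_{kk}=1$. So $\|Le_k\|^{-2}$ has the law $\operatorname{Beta}(1,N-k)$, and all but $o(N)$ columns have norm $N^{1/2+o(1)}$. This gives the singular values of $L$.
\end{proof}

We still have to prove Lemma \ref{lem:lln}. For square matrices $B_1,\dots,B_r$ of total size $N$, let $F(B_1,\dots,B_r)$ be the integral of $f$ over all block upper triangular matrices with these diagonal blocks. The first part of the next lemma is the classical symmetry of Harish-Chandra's constant term.

\begin{lemma}\label{lem:sym}
$F$ depends only on the singular values of each block, and it is invariant under permutations of the blocks. Consequently, if $v_{m+1},\dots,v_N$ are projected onto $\{v_1,\dots,v_m\}^\perp$ and normalized, then their Gram matrix has, up to phases, the same law as that of $v_1,\dots,v_{N-m}$.
\end{lemma}

\begin{proof}
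The first claim follows by multiplying with block diagonal unitaries. Transposition preserves singular values, so
$$
f\begin{pmatrix}B_1&Y\\0&B_2\end{pmatrix}=f\begin{pmatrix}B_2^{\mathsf T}&Y^{\mathsf T}\\0&B_1^{\mathsf T}\end{pmatrix}.
$$
Integrating over $Y$ gives $F(B_1,B_2)=F(B_2^{\mathsf T},B_1^{\mathsf T})=F(B_2,B_1)$. For more blocks, merge two neighbours and apply this argument to $F$ as a function of the merged block.

By \eqref{eq:schur}, the upper and the lower diagonal block of $T$ of size $N-m$ thus have the same law. Their eigenvectors are the two families in the statement.
\end{proof}

Let $\rho_{ij}:=|v_i^*v_j|$ and $\ell_{ij}:=-\log(1-\rho_{ij}^2)\ge\rho_{ij}^2$. We write $\rho_{ij|S}$ and $\ell_{ij|S}$ for the same quantities after $v_i,v_j$ have been projected onto $\{v_k:k\in S\}^\perp$ and normalized. The proof of the following estimates is left to the end.

\begin{lemma}\label{lem:three}
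Under \eqref{eq:C} we have $\E\ell_{12}\sim\beta$, $\ \E\ell_{12}^2=o(\beta)$ and $\E[\ell_{12}\ell_{23|1}]\sim\beta^2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lln}]
We first show that
\begin{equation}\label{eq:row}
\E\Big|\frac1M\sum_{k=2}^{M+1}\ell_{1k}-\beta\Big|=o(\beta)\qquad\text{uniformly in }\eps N\le M<N\,.
\end{equation}
Let $\kappa\to0$ so slowly that $\E\ell_{12}^2=o(\kappa^2\beta)$, and put $\tilde\ell_{ij}:=\rho_{ij}^2\mathbf 1\{\rho_{ij}\le\kappa\}$. Since $0\le\ell_{ij}-\tilde\ell_{ij}\le\ell_{ij}^2/\kappa^2$, we may replace $\ell$ by $\tilde\ell$ in \eqref{eq:row}. By exchangeability,
$$
\Gamma:=\E[\tilde\ell_{12}\rho_{13}^2]^{1/2}=\E[\tilde\ell_{12}\rho_{23}^2]^{1/2}.
$$
The inequality $\rho_{23}\le\rho_{23|1}+\rho_{12}\rho_{13}$ gives $\Gamma\le\E[\ell_{12}\ell_{23|1}]^{1/2}+\kappa\Gamma$, so $\Gamma\le(1+o(1))\beta$. The average of the $\tilde\ell_{1k}$ therefore has mean $(1+o(1))\beta$ and second moment at most $\Gamma^2+O(\beta/M)\le(1+o(1))\beta^2$. This proves \eqref{eq:row}.

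Now $\delta_m$ has the law of the squared distance from $v_N$ to $\lin(v_1,\dots,v_m)$. The latter equals $\exp(-\sum_{i\le m}\xi_i)$ with $\xi_i:=\ell_{iN|\{1,\dots,i-1\}}$. Let $\mathcal F_i$ be generated by $X$, $v_N$ and $v_1,\dots,v_i$. Then
$$
\E[\xi_i\mid\mathcal F_{i-1}]=\frac1{N-i}\sum_{k=i}^{N-1}\ell_{kN|\{1,\dots,i-1\}}\,.
$$
By Lemma \ref{lem:sym} and \eqref{eq:row}, this is $\beta+o(\beta)$ in $L^1$. By Lemmas \ref{lem:sym} and \ref{lem:three}, the martingale $\sum_{i\le m}(\xi_i-\E[\xi_i\mid\mathcal F_{i-1}])$ has variance at most $m\,\E\ell_{12}^2=o(m\beta)$. The claim follows.
\end{proof}

The remaining proof starts by integrating out the arguments of the eigenvalues, in the manner of \cite{Ko,KK}. Its second step is the rank one case of the relation between the spherical functions of $\operatorname{Gl}(N,\mathbb C)$ and those of the Hermitian matrices, on which \cite{AV} is based.

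\begin{proof}[Proof of Lemma \ref{lem:three}]
\emph{Step 1: The law of a small block.}
Let $B$ be the leading $q\times q$ block of $T$, where $q\in\{2,3\}$, and put $r_i:=|z_i|^2$. Let $a=(a_1,\dots,a_q)$ be distinct \emph{labels} in $\{0,\dots,N-1\}$, and let $a_{q+1},\dots,a_N$ list the other labels. Define
$$
F_a(B):=\int F(B,z_{q+1},\dots,z_N)\prod_{i>q}r_i^{a_i}\,d^2z_i\,.
$$
By Lemma \ref{lem:sym}, this depends only on the set $\{a_1,\dots,a_q\}$ and on the singular values of $B$.

The QR factor of $X$, with independent uniform phases on its rows, has the density $c\prod_kr_k^{N-k}f(T)$ for some constant $c$. On upper triangular matrices put
$$
\Q_a(dB):=c\prod_{i\le q}r_i^{a_i}\,F_a(B)\,dB\,.
$$
Lemma \ref{lem:sym} shows that $\Q_a$ is a probability measure with the following properties:
\begin{itemize}
\item $(\log r_i)_{i\le q}$ has the law of $(x_{N-a_i})_{i\le q}$;
\item the angles $\arg z_i$ are uniform, independent, and independent of the moduli of all entries;
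\item for $q=3$, the upper and lower $2\times2$ diagonal blocks have the laws $\Q_{(a_1,a_2)}$ and $\Q_{(a_2,a_3)}$.
\end{itemize}
Expand the Vandermonde determinant in \eqref{eq:schur} along its first $q$ rows, and integrate over $\arg z_i$ for $i>q$. Distinct monomials are orthogonal, so for $\phi\ge0$
\begin{equation}\label{eq:mixture}
\E\,\phi(B)=\avg_a\E_a[w\,\phi(B)]\,,\qquad w:=\frac{|\det(z_i^{a_j})_{i,j\le q}|^2}{\operatorname{per}(r_i^{a_j})_{i,j\le q}}\,,
\end{equation}
where $\E_a$ refers to $\Q_a$. The normalization is correct because $w$ has angular mean one. By the Cauchy--Schwarz inequality, $w\le q!$. If $|a_k-a_l|\,|\log(r_i/r_j)|\to\infty$ for all $i\ne j$ and $k\ne l$, then one term dominates the determinant, and $w\to1$ uniformly in the angles.

Fix a small $\eps>0$. Call two labels in $[\eps N,(1-\eps)N]$ \emph{close} if their distance $d$ is at most $N^{\gamma-\eps}$, and \emph{distant} if $d\ge N^{\gamma+\eps}$. For large $N$, summation over ordered pairs of distinct labels gives
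\begin{equation}\label{eq:harmonic}
\sum_{\text{distant}}\frac1d=\big(2(1-\gamma)+O(\eps)\big)N\log N\,,\qquad\sum_{\text{neither close nor distant}}\frac1d=O(\eps N\log N)\,.
\end{equation}
The limits below hold along arbitrary sequences of labels of the stated kind, and hence uniformly.

\emph{Step 2: Blocks of size two.}
Let $q=2$ and $d=|a_1-a_2|$, and let $\lambda_+\ge\lambda_-$ be the eigenvalues of $BB^*$. In terms of $P=\lambda_+\lambda_-=r_1r_2$ and $S=\lambda_++\lambda_-=r_1+r_2+|B_{12}|^2$, we have
\begin{equation}\label{eq:archimedes}
dr_1\,dr_2\,d|B_{12}|^2=\frac{dr_1}{r_1}\,dP\,dS\,,\qquad\lambda_-\le r_1\le\lambda_+\,.
\end{equation}
Put $y:=\log(\lambda_+/\lambda_-)$ and $u:=\log(\lambda_+/r_i)$, where $i$ is the index with the larger label. Given $\lambda_\pm$, the variable $u$ is then exponential with rate $d$, conditioned on $u\le y$. Put further
$$
x:=|\log(r_1/r_2)|=|y-2u|\,,\qquad I:=(y-x)/2=\min(u,y-u)\,.
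$$
Then $Id$ is stochastically dominated by a standard exponential variable. This provides the uniform integrability used below.

For close labels, \eqref{eq:C} gives $xd\to0$. On $\{yd\ge\eta\}$ the conditional density of $ud$ is at most $(1-e^{-\eta})^{-1}$. Hence $yd\to0$, and so $Id\to0$.

For distant labels, $xd\to\infty$ and $d\to\infty$. Hence $Id$ is asymptotically standard exponential, even conditionally on $\lambda_\pm$, and $I\to0$, $I/x\to0$. Moreover,
\begin{equation}\label{eq:entry}
|B_{12}|^2=(1-e^{-I})\big(e^I\max(r_1,r_2)-\min(r_1,r_2)\big)\sim I\,|r_1-r_2|\,.
\end{equation}

With $\theta=\arg(z_1/z_2)$ we have, for arbitrary labels,
$$
\ell_{12}=\log\Big(1+\frac{|B_{12}|^2}{|z_1-z_2|^2}\Big)=\log\frac{\cosh(y/2)-\cos\theta}{\cosh(x/2)-\cos\theta}
=I+2\sum_{m\ge1}\frac{e^{-mx/2}(1-e^{-mI})}m\cos m\theta\,.
$$
So $\ell_{12}$ has angular mean $I$. By Parseval's identity, $\ell_{12}^2$ has angular mean at most $I^2+4I\min(1,I/x)$.

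It follows that $d\,\E_a[w\ell_{12}]$ and $d\,\E_a[w\ell_{12}^2]$ are uniformly bounded. The first tends to $0$ for close labels and to $1$ for distant labels. The second tends to $0$ in both cases. Now \eqref{eq:mixture} and \eqref{eq:harmonic} give the first two claims as $\eps\to0$.

\emph{Step 3: Blocks of size three.}
Let $q=3$ and $d_{ij}:=|a_i-a_j|$. Let $I$ and $I'$ be the variables of Step 2 for the upper and the lower diagonal block. These blocks determine $\ell_{12}$ and $\ell_{23|1}$, and the two angles involved are independent. So $\ell_{12}\ell_{23|1}$ has angular mean $II'$. By Step 2 and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:target}
d_{12}d_{23}\,\E_a[w\,\ell_{12}\ell_{23|1}]
\end{equation}
is uniformly bounded, and it tends to zero if $(a_1,a_2)$ or $(a_2,a_3)$ is close.

Consider the sum $\sum_a1/(d_{12}d_{23})$. The triples in which both pairs are distant contribute $(4(1-\gamma)^2+O(\eps))N\log^2N$. Those in which one pair is neither close nor distant contribute $O(\eps N\log^2N)$. Those with $d_{12}/d_{23}\in[1/2,2]$ contribute $O(N\log N)$. It therefore suffices to show that \eqref{eq:target} tends to $1$ when both pairs are distant and $d_{12}/d_{23}\notin[1/2,2]$.

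In this case $d_{13}\ge\max(d_{12},d_{23})/2\ge\min(d_{12},d_{23})$, so $(a_1,a_3)$ is distant too. By \eqref{eq:C},
\begin{equation}\label{eq:separated}
d_{kl}\,\frac{|r_i-r_j|}{\max(r_i,r_j)}\to\infty\qquad(i\ne j,\ k\ne l)\,.
\end{equation}
In particular, $w\to1$ uniformly in the angles. It remains to show that $d_{12}I$ and $d_{23}I'$ are asymptotically independent.

Let $B_0$ be the upper block. Write $B_0B_0^*=Q\diag(\lambda_1,\lambda_2)Q^*$ with $Q$ unitary and $\lambda_1,\lambda_2$ ordered like $a_1,a_2$, and put
$$
(b_1,b_2)^{\mathsf T}:=Q^*(B_{13},B_{23})^{\mathsf T},\qquad\mathcal I:=(\lambda_1,\lambda_2,|b_1|,|b_2|,r_3)\,.
$$
For fixed $B_0$ this substitution preserves Lebesgue measure, and $F_a(B)$ is a function of $\mathcal I$. So Step 2 applies conditionally on $\mathcal I$. It shows that $d_{12}I$ is asymptotically independent of $\mathcal I$, and that $r_i=\lambda_i(1+O(1/d_{12}))$ for $i=1,2$. We finish by proving that $I'$ is asymptotic to a function of $\mathcal I$.

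The integral of $r_1^{a_1}r_2^{a_2}\,dr_1/r_1$ over the range in \eqref{eq:archimedes} is symmetric in $a_1,a_2$. If we keep the numbering of the $\lambda_i$, then $\mathcal I$ therefore has the same law under $\Q_{(a_2,a_1,a_3)}$. So we can construct a matrix $\tilde B$ with this law and with the same value of $\mathcal I$. It satisfies $\tilde r_2=\lambda_1(1+O(1/d_{12}))$.

From $r_2=|Q_{21}|^2\lambda_1+|Q_{22}|^2\lambda_2$ and \eqref{eq:separated} we get
$$
|Q_{21}|^2=\frac{r_2-\lambda_2}{\lambda_1-\lambda_2}=O\Big(\frac{r_2}{d_{12}|r_1-r_2|}\Big)=o(1)\,,
$$
and in the same way $\tilde Q_{22}=o(1)$. We have $B_{23}=Q_{21}b_1+Q_{22}b_2$, and the corresponding identity for $\tilde B$ gives $|b_1|=O(|\tilde B_{23}|)+o(|b_2|)$. Hence
$$
|B_{23}|=(1+o(1))|b_2|+O(|Q_{21}\tilde B_{23}|)\,.
$$
Apply \eqref{eq:entry} to the lower blocks of $B$ and $\tilde B$. Using $d_{23}\le2d_{13}$, the triangle inequality and \eqref{eq:separated}, we obtain
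\begin{align*}
\frac{|Q_{21}\tilde B_{23}|^2}{|B_{23}|^2}
&=O\Big(\frac{r_2}{d_{12}|r_1-r_2|}\cdot\frac{|r_1-r_3|}{d_{13}}\cdot\frac{d_{23}}{|r_2-r_3|}\Big)\\
&=O\Big(\frac{r_2}{d_{12}|r_1-r_2|}+\frac{r_2}{d_{12}|r_2-r_3|}\Big)=o(1)\,.
\end{align*}
Thus $|B_{23}|\sim|b_2|$. By \eqref{eq:entry} and \eqref{eq:separated}, $I'\sim|b_2|^2/|\lambda_2-r_3|$, which is a function of $\mathcal I$.
\end{proof}

\end{document}
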